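\documentclass[12pt]{article}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,titlesec}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\titleformat{\section}[runin]{\normalsize\bfseries}{\thesection.}{0.5em}{}[.]
\titleformat{\subsection}[runin]{\normalsize\itshape}{\thesubsection.}{0.3em}{}[.]
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}^1}
\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\Pol}{\mathcal{P}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

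\title{\large\textbf{CAUSAL INFERENCE ON PROCESS GRAPHS\\ WITHOUT A TIME AXIS}\\[2mm]
\normalsize\textbf{GENERIC GAUSSIAN AUTOREGRESSIONS UNDER\\ ARBITRARY LOSSLESS SENSORS}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edges in the process graph of a structural vector autoregressive (SVAR) process are usually oriented by time order. We ask what can be identified when the data have no time order at all. Every component of a stable Gaussian SVAR process is recorded by its own unknown lossless sensor. This is an arbitrary invertible measurable map of the whole trajectory, which may be nonlinear and may delay, warp or permute time. Assume that no process is latent, that every process with a child is auto-dependent, and that the process graph is connected with at least three vertices. We prove that, among models with generic coefficients and arbitrary lags, the joint law of the recordings determines all ancestral relations and the parents of every strongly connected component. An acyclic process graph is thus determined exactly. Among generic models whose links and auto-dependencies all have the lags $1,\dots,p$, with $p$ unknown, the law determines the whole process graph, including its feedback loops. Under two further graphical conditions it also determines $p$ and the share that each process causally contributes to the spectral density of each other process, at every frequency, up to the reflection $\omega\mapsto\pi-\omega$. Examples show the limits of these results. They concern identifiability, and we do not construct an estimator.
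\end{abstract}

\section{Introduction}
Methods for causal inference on time series orient most of their edges by the rule that a cause precedes its effect. This is true of Granger causality \cite{granger} and of algorithms that learn the full time series graph \cite{runge}. Reiter, Gerhardus, Wahl and Runge \cite{partI} proposed to work one level higher. They rewrite a \emph{structural vector autoregressive (SVAR)} process as a structural causal model on its finite \emph{process graph}, whose vertices are entire processes, and they describe causal effects and spectral densities by paths and treks on this graph. They close by asking how much is lost when the temporal structure is disregarded, and whether the process graph is better discovered directly than through the time series graph. For acyclic process graphs, the direct route is known to yield the Markov equivalence class from a generic spectral density \cite{partII}.

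\paragraph{Recordings that distort time} These questions matter because the timing of a recording is often not that of the system. In functional MRI, each brain region is seen through its own nonlinear haemodynamic response, and this distorts lag-based estimates \cite{david}. Granger causality is invariant under minimum-phase filters, but not under general filters or unequal delays \cite{barnett,solo}. Recent work therefore examines when the response is minimum-phase \cite{novelli}, or assumes that a procedure for inverting the measurement is available \cite{bae}. In a static linear Gaussian model, unknown monotone distortions of the variables leave the Markov equivalence class identifiable \cite{harris}, and nothing finer is identifiable even without distortion.

The \textbf{main goal} of this work is to determine what remains when the temporal structure is removed from the data as well as from our knowledge of the model. We treat each process as one abstract random variable, known only up to a measurable bijection. A single recording then carries no information about the model, since it can be made uniform on $[0,1]$. Only the dependence between the recordings is left. Our contributions are as follows.
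\begin{enumerate}
\item For Gaussian processes with positive definite rational spectral densities, Theorem \ref{thm:linear} shows that dependence between recordings singles out the linear functionals of each process. If the system does not split into independent parts, the normalised spectral density survives as an algebraic curve, up to phases and without its parameterisation by frequency (Section \ref{sec:survive}). This step allows latent processes.
\item Theorem \ref{thm:ancestors} reads the ancestral relations, and the parents of every strongly connected component, from the poles on this curve. It identifies acyclic process graphs exactly. It holds among generic auto-dependent models without latent processes, for arbitrary lags and every connected graph on at least three vertices (Section \ref{sec:ancestors}).
\item If in addition all links and auto-dependencies have the lags $1,\dots,p$, Theorem \ref{thm:full} identifies the whole graph, with arbitrary feedback. Suppose also that three vertices have children and that every strongly connected component of size two has a parent. Then the theorem recovers $p$ and the normalised causal terms of the spectral density decomposition of \cite{partI} at every frequency, up to one reflection (Section \ref{sec:feedback}).
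\item We show that identification fails for two processes, without auto-dependence, and without genericity. We also show that Theorem \ref{thm:full} fails if contemporaneous links are allowed (Section \ref{sec:limits}).
\end{enumerate}

The first step builds on the classical fact that Hermite polynomials diagonalise Gaussian conditional expectations \cite{lancaster,janson}. Han, Matthes and Shen \cite{han} use this fact to show that nonlinear canonical correlation analysis recovers finite-dimensional Gaussian factors, provided the smallest canonical correlation exceeds the square of the largest. Our canonical correlations form a continuum and need not satisfy such a condition. The related isomorphism problem for discrete memoryless correlated sources was studied by Marton \cite{marton}.

Section \ref{sec:illustration} explains the mechanism on three processes, and Section \ref{sec:prelim} fixes notation. The results are in Sections \ref{sec:survive} and \ref{sec:graph}, followed by open questions in Section \ref{sec:outlook}. The longer proofs are in the Appendix.

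\section{Illustration of main results}\label{sec:illustration}
The three process graphs
\[
x\to u\to v,\qquad x\leftarrow u\to v,\qquad x\leftarrow u\leftarrow v
\]
are Markov equivalent. Give each link the lag one, with coefficient $b$ between $x$ and $u$ and coefficient $d$ between $u$ and $v$. Give each process $w$ unit noise variance and a lag-one auto-dependency $\phi_w$, and put $\ell_w=1+\phi_w^2-2\phi_w\cos\omega$. In the first graph, the squared partial coherences along the two edges are
\[
c_{xu}=\frac{b^2\ell_u}{(\ell_x+b^2)(\ell_u+d^2)},\qquad c_{uv}=\frac{d^2}{\ell_u+d^2}.
\]
In the second graph they are $b^2/(\ell_u+b^2+d^2)$ and $d^2/(\ell_u+b^2+d^2)$.

Now let each process be scrambled by its own unknown bijection. We can no longer attach a frequency to a value of $(c_{xu},c_{uv})$. Section \ref{sec:survive} shows that we can still recover the plane curve traced by this pair. In the second graph the curve is a straight segment. In the first, for generic coefficients, $c_{xu}$ is a rational function of degree two of $c_{uv}$. In the third, the two coordinates exchange roles. So the shape of the curve orients both edges.

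For general graphs we continue the curve to complex frequencies and compare the poles of its coordinates.

\section{Preliminaries}\label{sec:prelim}
We write $\T$ for the unit circle, $z=e^{-i\omega}$ for its points, $\C^\times=\C\setminus\{0\}$ and $\PP=\C\cup\{\infty\}$. For a matrix of real rational functions we set $M^*(z)=M(1/z)^\top$. On $\T$ this is the conjugate transpose. We abbreviate the principal submatrix $M_{W,W}$ by $M_W$.

\subsection{Graphical notions}
Let $G$ be a directed graph without self-edges on a finite set $V$. It is \emph{connected} if its underlying undirected graph is connected. A \emph{sink} is a vertex without children. A set of vertices is \emph{ancestral} if it contains the parents of all its elements. By a \emph{component} we always mean a strongly connected component. The \emph{parents} $\pa(C)$ of a component $C$ are the vertices outside $C$ with a child in $C$.

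\subsection{Structural vector autoregressive processes}
An SVAR process $\X=(\X_v)_{v\in V}$ is the stationary solution of
\[
\X_w(t)=\sum_{v\in V}\sum_{k=0}^p\phi_{v,w}(k)\X_v(t-k)+\eta_w(t),
\]
where the $\eta_w(t)\sim\mathcal N(0,\sigma_w^2)$ are independent and $\sigma_w>0$. The links at lag zero are required to form an acyclic graph. The process graph $G$ contains $v\to w$ if $v\neq w$ and some $\phi_{v,w}(k)$ is non-zero. We collect the parameters in the polynomial matrix
\[
A_{wv}(z)=\sigma_w^{-1}\Big(\delta_{vw}-\sum_k\phi_{v,w}(k)z^k\Big),
\]
so that row $w$ is the structural equation of $w$. A square polynomial matrix is \emph{stable} if its determinant has no zero with $|z|\le1$. We always assume that $A$ is stable. The spectral density $S$ and its inverse $K$ satisfy \cite{brockwell}
\[
K=S^{-1}=A^*A .
\]
If $W$ is ancestral, then $\X_W$ is an SVAR process with matrix $A_W$, so $S_W^{-1}=A_W^*A_W$. Let $C$ be a component and $W$ the smallest ancestral set containing it. Padding matrices with zeros, we obtain
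\begin{equation}\label{eq:KC}
K^C:=A_{C,V}^*A_{C,V}=S_W^{-1}-S_{W\setminus C}^{-1}.
\end{equation}

\begin{definition}[Model classes]
An SVAR process is \emph{auto-dependent} if $A_{vv}$ is non-constant for every $v$ that has a child. It is a \emph{VAR$(p)$ process on $G$}, where $p\ge1$, if $\phi_{v,w}(k)\ne0$ exactly when $1\le k\le p$ and either $v=w$ or $v\to w$. It is \emph{generic} if its non-zero coefficients $\phi_{v,w}(k)$ and the $\sigma_w$ are algebraically independent over $\Q$.
\end{definition}

For every time series graph, the parameters that are not generic form a Lebesgue null set. Write $\theta_v$ for the non-zero coefficients in column $v$ of $A$, and $\theta=(\theta_v)_v$. Genericity is equivalent to algebraic independence of $\theta$. A rational identity over $\Q$ that holds at a generic $\theta$ holds identically, so it can be refuted at any other parameter value.

The direct effect-function of $v\to w$ from \cite{partI} is $\mathfrak H_{v,w}=-A_{wv}/A_{ww}$. Let $\mathfrak H^{(v)}$ be the matrix of these functions after deleting the links into $v$. The causal transfer function is $\mathfrak H_{v\to w}=[(I-\mathfrak H^{(v)})^{-1}]_{vw}$, which agrees with the path sum of \cite{partI} when that sum converges. We call
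\[
s_{v\to w}=|\mathfrak H_{v\to w}|^2\,S_{vv}/S_{ww}
\]
the \emph{causal share} of $v$ in $w$. It is the causal term of the decomposition in \cite[Section 5.3]{partI}, divided by the spectral density of $w$. It is an even function of $\omega$. It is unchanged when $A(z)$ is replaced by $EA(z)D$ with $E$ diagonal and unitary and $D=\mathrm{diag}(d_v)$ invertible. Indeed, this multiplies $\mathfrak H_{v\to w}$ by $d_v/d_w$ and $S_{vv}$ by $|d_v|^{-2}$.

\subsection{Sensors}
We place no regularity assumption on the measurement.

\begin{definition}[Sensor equivalence]
A \emph{lossless sensor} for $\X_v$ is a measurable map $f_v$ from $\R^\Z$ to a standard Borel space such that $g_v(f_v(\X_v))=\X_v$ almost surely for some measurable $g_v$. Two processes $\X$ and $\X'$ indexed by $V$ are \emph{sensor equivalent} if there are lossless sensors for which $(f_v(\X_v))_{v\in V}$ and $(f'_v(\X'_v))_{v\in V}$ have the same law.
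\end{definition}

In that case we realise both processes on the probability space of the recordings. Then $\X_v$ and $\X_v'$ generate the same $\sigma$-field $\mathcal F_v$, up to null sets. Objects that belong to $\X'$ carry a prime.

\begin{example}[Filters and frequency warping]\label{ex:linear}
A real filter whose gain is bounded above and away from zero is lossless. Applying one to each process replaces $S$ by $DSD^*$ with $D$ diagonal. Next, for $-1<\alpha<1$ let
\[
b_\alpha(z)=\frac{z-\alpha}{1-\alpha z}.
\]
In the spectral representation $\X_v(t)=\int z^{-t}\,dZ_v$, replace $z^{-t}$ by $(1-\alpha^2)^{-1/2}b_\alpha(z)^{-t}$. This is the frequency warping of \cite{oppenheim}. It is lossless, because the integer powers of $b_\alpha$ span a dense subspace of $L^2(\T)$. By a change of variables, the new process has spectral density $|1+\alpha z|^{-2}S(b_{-\alpha}(z))$.
\end{example}

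If $v$ is a sink, filtering $\X_v$ by $A_{vv}/A_{vv}(0)$ removes its auto-dependencies. This preserves the process graph, genericity, the causal shares and $\mathcal F_v$. We call a process \emph{reduced} if its sinks have no auto-dependencies. In the proofs of Theorems \ref{thm:ancestors} and \ref{thm:full} we may and do pass to reduced processes.

\section{What survives a lossless sensor}\label{sec:survive}
In this section, $\X$ and $\X'$ are sensor equivalent, zero-mean, stationary Gaussian processes whose spectral densities are rational and positive definite on $\T$. This includes the observed parts of SVAR processes with latent components. Let $H_v$ be the closed linear span of the variables $\X_v(t)$, $t\in\Z$.

\begin{theorem}[Linearisation]\label{thm:linear}
If $\X_v$ is not independent of the other processes, then $H_v=H_v'$.
\end{theorem}

The proof is in Appendix \ref{app:linear}. The resulting linear map between $\X_v$ and $\X_v'$ need not commute with the time shift. We therefore look for quantities that can be expressed by the subspaces $H_v$ alone. For a sequence of vertices $\gamma=(v_0,\dots,v_\ell)$ with $v_\ell=v_0$, define the \emph{cycle product}
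\[
\beta_\gamma=\prod_{i=1}^\ell \frac{S_{v_{i-1}v_i}}{S_{v_iv_i}} .
\]
Reversing $\gamma$ replaces $\beta_\gamma(z)$ by $\beta_\gamma(1/z)$. Let $F\subset\C(z)$ be the field generated over $\C$ by all cycle products.

We say that $z,z'\in\T$ are \emph{matched} if $\beta_\gamma(z)=\beta'_\gamma(z')$ for all $\gamma$. This holds exactly when $K'(z')=D^*K(z)D$ for an invertible diagonal matrix $D$, a classical fact about cycle products (cf.\ \cite{engel}). To see it, scale $S(z)$ and $S'(z')$ to unit diagonal. Cycles of length two give equal moduli. The phases can be aligned along a spanning forest of the non-zero entries, and the remaining cycles then align the other entries.

\begin{proposition}[The spectral curve]\label{prop:curve}
Suppose that the pairs with $S_{uv}\not\equiv0$ form a connected graph. Then the following statements hold, also with $\X$ and $\X'$ exchanged.
\begin{enumerate}
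\item[(a)] Every $z\in\T$ is matched with some $z'\in\T$.
\item[(b)] There is a field isomorphism $\iota:F'\to F$ over $\C$ with $\iota(\beta'_\gamma)=\beta_\gamma$ for all $\gamma$. It commutes with the substitution $z\mapsto1/z$.
\item[(c)] For every $\zeta\in\PP$ there is $\zeta'\in\PP$ such that $f\in F'$ has a pole at $\zeta'$ if and only if $\iota(f)$ has a pole at $\zeta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Independence depends only on the $\mathcal F_v$, so $S$ and $S'$ have the same zero entries. By Theorem \ref{thm:linear}, the orthogonal projections $P_v$ onto the complexified spaces $H_v$ are the same for both processes. The spectral representation writes the elements of $H_u$ as $f\X_u$ with $f\in L^2(\T)$, and $P_v(f\X_u)=f\,(S_{uv}/S_{vv})\,\X_v$. Hence $P_{v_\ell}\cdots P_{v_1}$ acts on $H_{v_0}$ as multiplication by $\beta_\gamma$. In the spectral representation of $\X'$, the same operator is multiplication by $\beta'_\gamma$. A multiplication operator is positive semi-definite exactly when its symbol is non-negative. So for every complex polynomial $q$ in cycle products that start at a fixed $v_0$,
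\begin{equation}\label{eq:transfer}
q(\beta)\ge0\text{ on }\T\quad\Longleftrightarrow\quad q(\beta')\ge0\text{ on }\T .
\end{equation}
If $\gamma$ starts at another vertex, join $v_0$ to that vertex by a walk $\pi$ along non-zero entries. Then $\beta_{\pi\pi^{-1}}\beta_\gamma=\beta_{\pi\gamma\pi^{-1}}$, and $\beta_{\pi\pi^{-1}}$ is positive on $\T$ outside a finite set. The same holds for $\beta'$. Multiplying $q$ by such factors extends \eqref{eq:transfer} to polynomials in arbitrary cycle products.

Applying \eqref{eq:transfer} to $\pm q$ shows that $\beta$ and $\beta'$ satisfy the same polynomial relations, which gives (b). For (a) it suffices to match the finitely many simple cycles. If $z$ had no match, the sum $\sum_\gamma|\beta'_\gamma-\beta_\gamma(z)|^2$ over these cycles would be at least some $\varepsilon>0$ on $\T$. Conjugation reverses cycles, so \eqref{eq:transfer} transfers this inequality to $\beta$, where it fails at $z$. Statement (c) is trivial if $F'=\C$. Otherwise L\"uroth's theorem gives $F'=\C(\varphi')$ with $\varphi'$ non-constant, and we choose $\zeta'$ with $\varphi'(\zeta')=\iota(\varphi')(\zeta)$.
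\end{proof}

\begin{remark}
By (a), corresponding submatrices of $S$ and $S'$ have the same rank over $\R(z)$. The rank constraints that express $d$- and $t$-separation in \cite{partII} therefore survive lossless sensors, also under latent confounding.
\end{remark}

\section{Identifying the process graph}\label{sec:graph}
From now on every process in $V$ is recorded. We use the squared partial coherences \cite{dahlhaus} and certain ratios of partial spectra,
\[
c_{uv}=\frac{K_{uv}K_{vu}}{K_{uu}K_{vv}}\quad(u\ne v),\qquad r_{W,w}=\frac{(S_W^{-1})_{ww}}{K_{ww}}\quad(w\in W\subset V).
\]
By the Leibniz formula, $\Delta_W=\det S_W/\prod_{w\in W}S_{ww}$ is a universal polynomial in the cycle products. Moreover
\[
r_{W,w}=\frac{\Delta_{W\setminus w}\,\Delta_V}{\Delta_W\,\Delta_{V\setminus w}},\qquad c_{uv}=1-r_{V\setminus u,v}.
\]
So these functions lie in $F$, and $\iota$ maps their primed versions to them.

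\subsection{Ancestral relations for arbitrary lags}\label{sec:ancestors}
The \emph{star} $\st(v)$ is the set of pairs $\{u,v\}$ with $c_{uv}\not\equiv0$. For a generic process it contains all edges of $G$ at $v$. If $G$ is connected and $|V|\ge3$, the stars are therefore non-empty and pairwise distinct, and Proposition \ref{prop:curve} applies because $K$, and hence $S$, is not block diagonal. For $\zeta\in\PP$, let $\Pol(\zeta)$ be the set of pairs $\{u,v\}$ for which $c_{uv}$ has a pole at $\zeta$.

\begin{lemma}\label{lem:zeros}
Let $\X$ be generic and reduced, and let $\zeta\in\C^\times$.
\begin{enumerate}
\item[(a)] Let $I\subset V$ and $f=\sum_{w\in I}A_{wv}^*A_{wv}\not\equiv0$. If $\zeta$ is algebraic over the field generated by the coefficients of $A$ that do not occur in $f$, then $f(\zeta)\ne0$.
\item[(b)] At most one diagonal entry of $K$ vanishes at $\zeta$. If none does, then $\Pol(\zeta)=\emptyset$. If $K_{vv}$ does, then $\Pol(\zeta)=\st(v)$, and each of these poles has the order of the zero of $K_{vv}$.
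\end{enumerate}
\end{lemma}

\begin{proof}
(a) The value $f(\zeta)$ is a quadratic form in the coefficients that occur in $f$, and every square has coefficient one. These coefficients are algebraically independent over $\Q(\zeta)$.

(b) The entries of $K$ have no poles in $\C^\times$. Let $K_{vv}(\zeta)=0$. Then $\zeta$ is algebraic over $\Q(\theta_v)$, so no other diagonal entry vanishes, by (a). Also $v$ is not a sink, since $K_{vv}$ would then be constant. Suppose that $K_{uv}\not\equiv0$ vanishes at $\zeta$, where $u\ne v$. The value $K_{uv}(\zeta)=\sum_wA_{wu}(1/\zeta)A_{wv}(\zeta)$ is a linear form in $\theta_u$, so $A_{wv}(\zeta)=0$ for some $w$ with $A_{wv}\not\equiv0$. Then $\zeta$ is algebraic over the coefficients of $A_{wv}$, and it is a zero of $\sum_{y\ne w}A_{yv}^*A_{yv}$. Column $v$ has at least two non-zero entries, so this contradicts (a). Since $1/\zeta$ is also a zero of $K_{vv}$, we get $K_{vu}(\zeta)=K_{uv}(1/\zeta)\ne0$ as well.
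\end{proof}

The next criterion only compares the poles of elements of $F$. It makes no reference to their position in the $z$-plane.

\begin{proposition}[Pole criterion]\label{prop:pole}
Let $\X$ be generic, reduced and auto-dependent, with $G$ connected and $|V|\ge3$. A set $W\subset V$ is ancestral if and only if, for every $w\in W$, every pole $\zeta\in\PP$ of $r_{W,w}$ satisfies $\Pol(\zeta)=\st(w)$.
\end{proposition}

The proof is in Appendix \ref{app:pole}.

\begin{theorem}[Ancestral relations without a time axis]\label{thm:ancestors}
Let $\X$ and $\X'$ be sensor equivalent, generic, auto-dependent SVAR processes with arbitrary lags and process graphs $G$ and $G'$. Suppose that $G$ is connected and $|V|\ge3$. Then $G$ and $G'$ have the same ancestral sets and the same components, and each component has the same parents in both graphs.

If $G$ is acyclic, then $G=G'$ and $s_{v\to w}(z)=s'_{v\to w}(z')$ for all matched $z,z'$. In particular, every causal share then has the same range in both models.
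\end{theorem}

\begin{proof}
The graph $G'$ is connected, since $S'$ has the zero pattern of $S$. Both models have the same stars, since $\iota(c'_{uv})=c_{uv}$. Let $W$ be ancestral in $G'$, let $\zeta$ be a pole of $r_{W,w}$, and take $\zeta'$ from Proposition \ref{prop:curve}(c). Then $\zeta'$ is a pole of $r'_{W,w}$, so $\Pol(\zeta)=\Pol'(\zeta')=\st(w)$ by Proposition \ref{prop:pole}. By the same proposition, $W$ is ancestral in $G$. The converse follows by symmetry, and the ancestral sets determine the components.

Take $C$ and $W$ as in \eqref{eq:KC}. A vertex $x\in W\setminus C$ is a parent of $C$ exactly when
\begin{equation}\label{eq:parent}
K^C_{xx}/K_{xx}=r_{W,x}-r_{W\setminus C,x}
\end{equation}
is non-zero, and $\iota$ preserves this property. If $G$ is acyclic, all components are singletons, so $G=G'$. At matched frequencies, \eqref{eq:KC} gives $K'^{\{w\}}(z')=D^*K^{\{w\}}(z)D$ for all $w$. These matrices have rank one, so $A'(z')=EA(z)D$ with $E$ diagonal and unitary. Hence the causal shares agree.
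\end{proof}

\subsection{Feedback loops and the frequency axis}\label{sec:feedback}
Theorem \ref{thm:ancestors} does not resolve the links inside a component. Nor does it say which frequency belongs to a given point of the curve. For VAR$(p)$ processes both can be recovered.

\begin{theorem}[The process graph without a time axis]\label{thm:full}
Let $\X$ be a generic VAR$(p)$ process on $G$ and $\X'$ a generic VAR$(p')$ process on $G'$. Suppose that they are sensor equivalent, that $G$ is connected and that $|V|\ge3$.
\begin{enumerate}
\item[(a)] The process graphs are equal, $G=G'$.
\item[(b)] Suppose also that at least three vertices have a child and that every component of size two has a parent. Then $p=p'$, and there is a sign $\epsilon\in\{1,-1\}$ such that $s_{v\to w}(z)=s'_{v\to w}(\epsilon z)$ on $\T$ for all $v\ne w$.
\end{enumerate}
\end{theorem}

The sign corresponds to the reflection $\omega\mapsto\pi-\omega$. It cannot be removed, because multiplication by $(-1)^t$ is a lossless sensor. The proof is in Appendix \ref{app:full}. It first shows that the curve determines $z+1/z$ up to a M\"obius map. It then excludes frequency warping and, where this matters for the graph, time reversal.

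\subsection{Limits of identifiability}\label{sec:limits}
Without auto-dependence, Theorem \ref{thm:ancestors} fails already at order zero, where Markov equivalent graphs describe the same laws. The next examples concern the other assumptions.

\begin{example}[Two processes]
Take a generic VAR$(p)$ process on $u\to v$, and obtain $\X'$ by exchanging the two labels. Both processes have the same squared coherence. Define $d_u=(S'_{uu}/S_{uu})^{1/2}$, and define $d_v$ by $S'_{uv}=d_uS_{uv}\overline{d_v}$. Then $|d_v|^2=S'_{vv}/S_{vv}$, so $S'=DSD^*$. By Example \ref{ex:linear}, the graphs $u\to v$ and $v\to u$ cannot be distinguished.
\end{example}

\begin{example}[Competitors that are not generic]
Fix an SVAR process and any ordering of $V$. Regressing each process on its predecessors, frequency by frequency, gives $K=R^*R$. Here $R$ is triangular, real rational and invertible on $\T$. Clear its denominators by multiplying the columns by polynomials without zeros on $\T$. Now treat the vertices from last to first. Divide row $v$ by the Blaschke product of the zeros of $R_{vv}$ in the unit disk, and multiply the earlier columns by the numerator of this product. Finally multiply the matrix by $1-z/2$ and adjust the signs of its rows. The result is a stable triangular polynomial matrix $A'$ with non-constant diagonal and $A'^*A'=D^*KD$. So every ordering is a causal order of some sensor equivalent auto-dependent SVAR process. This is why both models have to be generic.
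\end{example}

\begin{example}[Contemporaneous links]\label{ex:contemp}
Let $x,u,v$ have lag-one auto-dependencies. Let $u\to v$ have the lags $0,1$, and let $v\to u$ have the lag $1$. In the first model, add $x\to u$ with the lags $0,1$. In the second, add both $x\to u$ and $x\to v$ with the lag $1$. In each case the matrix $A$ has eleven coefficients.

In the first model write $A_{ux}=b(z-\alpha)$ and $A_{uv}=dz$, with $\alpha$ small. The matrix $(1+\alpha z)A(b_{-\alpha}(z))$ is stable, and its $(u,x)$-entry is $b(1-\alpha^2)z$. Rotate its rows $u,v$ by the small angle $\vartheta$ with $\tan\vartheta=d\alpha/A_{vv}(\alpha)$, so that the $(u,v)$-entry vanishes at zero. The result $A'$ belongs to the second model, with $A'_{vx}=b(1-\alpha^2)z\sin\vartheta$. The two processes are sensor equivalent by Example \ref{ex:linear}.

On the hyperplane $\alpha=0$ the map $A\mapsto A'$ is the identity, and the coefficient of $A'_{vx}$ has the $\alpha$-derivative $bd/A_{vv}(0)$. So the map is a local diffeomorphism there when $bd\neq0$. For almost all parameters in a non-empty open set, both processes are thus generic, although their process graphs differ. All $\phi_{v,w}(k)$ can be taken arbitrarily small, so the stability conditions of \cite{partI} do not exclude this example. Hence the conclusion of Theorem \ref{thm:ancestors} cannot be strengthened to $G=G'$.
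\end{example}

\section{Summary and outlook}\label{sec:outlook}
We studied the process graph as a causal model of abstract random variables, each observed through an unknown bijection.

\subsection{Summary} For generic auto-dependent Gaussian SVAR processes without latent components, on connected graphs with at least three vertices, causal order can be recovered without time order. Acyclic process graphs are identified for all lags, and arbitrary process graphs are identified among VAR$(p)$ processes. Direct discovery at the process level can therefore go beyond Markov equivalence, under distortions for which lag-based discovery is not even defined.

\subsection{Outlook} Three questions remain open.

\emph{Estimation.} Our results concern the exact law of the recordings, and they use the finite order of the model. Guarantees for finite samples will require restrictions on the sensors and a quantitative form of genericity.

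\emph{Latent processes and noise.} Section \ref{sec:survive} allows latent processes, which can represent Gaussian noise added before the sensor. Theorems \ref{thm:ancestors} and \ref{thm:full} do not. It would be useful to have a pole criterion for the latent projection.

\emph{Sparse lags within feedback loops.} We do not know whether Theorem \ref{thm:full}(a) extends to all auto-dependent time series graphs without contemporaneous links. Example \ref{ex:contemp} does not rule this out.

\appendix

\section{Proof of Theorem \ref{thm:linear}: linearisation}\label{app:linear}
We use two facts about a Gaussian Hilbert space $H$ \cite[Chapters 2 and 4]{janson}. The space $L^2(\sigma(H))$ is the orthogonal sum of the symmetric tensor powers $H^{\odot n}$, $n\ge0$. Conditional expectation given a closed subspace of $H$ acts on $H^{\odot n}$ as the $n$-th tensor power of the orthogonal projection onto that subspace.

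Choose $u\ne v$ such that $\mathcal F_u$ and $\mathcal F_v$ are dependent, and define on $L^2(\mathcal F_v)$
\[
Tf=\mathbb E\big[\,\mathbb E[f\mid\mathcal F_u]\mid\mathcal F_v\big].
\]
This positive self-adjoint operator is the same for $\X$ and $\X'$. On $H_v^{\odot n}$ it acts as $R^{\otimes n}$, where $R$ is multiplication by $|S_{uv}|^2/(S_{uu}S_{vv})$ in the spectral representation of $H_v$. This function is rational, not identically zero, and smaller than one on $\T$. So $R$ is injective and $\|R\|<1$, and the same holds for $R'$. Fix $\kappa<1$ with $\|R\|,\|R'\|\le\kappa$. We reconstruct $H_v$ from $T$ and $\kappa$.

Let $\mathcal E_\lambda$ be the spectral subspace of $T$ for the open interval $(\lambda,1)$. For $0<\lambda\le\kappa$, write $H_v=H_+\oplus H_-$, where $H_+$ and $H_-$ are the spectral subspaces of $R$ for $(\lambda,1)$ and $(0,\lambda]$. Then
\[
L^2(\mathcal F_v)=\bigoplus_{i,j\ge0}H_+^{\odot i}\otimes H_-^{\odot j}.
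\]
The operator $T$ preserves each summand and has norm at most $\kappa^i\lambda^j$ on it. The summands with $j=0$ make up $L^2(\sigma(H_+))$. On the others $T\le\lambda$, and therefore
\[
H_+\subset\mathcal E_\lambda\subset L^2(\sigma(H_+)).
\]
It follows that $\sigma(\mathcal E_\lambda)=\sigma(H_+)$. On every summand with $j\ge1$, except $H_-$ itself, we even have $T\le\kappa\lambda$. Hence
\[
\mathcal E_{\kappa\lambda}\cap L^2(\sigma(\mathcal E_\lambda))^\perp
\]
is exactly the spectral subspace of $R$ for $(\kappa\lambda,\lambda]$. Since $R$ is injective,
\[
H_v=\bigoplus_{n\ge1}\Big(\mathcal E_{\kappa^{n+1}}\cap L^2(\sigma(\mathcal E_{\kappa^n}))^\perp\Big).
\]
The same formula gives $H'_v$. \qed

\section{Proof of Proposition \ref{prop:pole}: the pole criterion}\label{app:pole}
Let $W$ be ancestral and $w\in W$. Then
\[
r_{W,w}=\frac{\sum_{y\in W}A_{yw}^*A_{yw}}{\sum_{y\in V}A_{yw}^*A_{yw}} .
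\]
In each summand, the coefficient of $z^j$ is a polynomial in $\theta$ with non-negative integer coefficients. By genericity nothing cancels, so every power of $z$ in the numerator also occurs in the denominator. Thus there is no pole at $0$ or $\infty$. A pole $\zeta\in\C^\times$ is a zero of $K_{ww}$, and Lemma \ref{lem:zeros}(b) gives $\Pol(\zeta)=\st(w)$.

Conversely, suppose that there is a link $u\to w$ with $w\in W$ and $u\in U:=V\setminus W$. The Schur complement formula gives
\[
g:=(S_W^{-1})_{ww}=\frac{\det K_{U\cup w}}{\det K_U}.
\]
We claim that $g$ has a pole in $\C^\times$. Suppose not, and regard $\theta$ as a tuple of indeterminates. Then $g$ is a Laurent polynomial over $\Q(\theta)$. By Gauss's lemma, $g=h/e$ with $h\in\Q[\theta][z^{\pm1}]$, where $e\in\Q[\theta]$ is the content of $\det K_U$. Set all off-diagonal coefficients of $A$ to zero, except for one coefficient $b$ of $A_{wu}$. The determinant $\det K_U$ stays non-zero, and so does its divisor $e$. Hence $g$ specialises to a Laurent polynomial in $z$. But its specialisation is
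\[
A_{ww}^*A_{ww}\,\frac{A_{uu}^*A_{uu}}{A_{uu}^*A_{uu}+b^2}.
\]
Since $u$ has a child, $A_{uu}$ is non-constant, so the denominator has a zero in $\C^\times$. At this zero $A_{uu}^*A_{uu}=-b^2\ne0$, and $A_{ww}^*A_{ww}\neq0$ by Lemma \ref{lem:zeros}(a). This contradiction proves the claim.

Let $\zeta\in\C^\times$ be a pole of $g$. It is a zero of $\det K_U$, which involves only the columns of $A$ in $U$. Lemma \ref{lem:zeros}(a) gives $K_{ww}(\zeta)\ne0$. So $\zeta$ is a pole of $r_{W,w}$, while $\Pol(\zeta)$ is empty or the star of a vertex other than $w$. In either case $\Pol(\zeta)\ne\st(w)$. \qed

\section{Proof of Theorem \ref{thm:full}: feedback loops and the frequency axis}\label{app:full}
In the three lemmas below, $\X$ is the reduction of a generic VAR$(p)$ process on a connected graph with at least three vertices. Thus $A(0)$ is diagonal. If $v$ has a child, then $K_{vv}$ is a polynomial of degree exactly $p$ in $\tau=z+1/z$.

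Call a component $C$ \emph{large} if $|C|\ge3$, or if $|C|=2$ and $\pa(C)\neq\emptyset$. In that case $C\cup\pa(C)$ consists of at least three vertices, all of which have a child.

\subsection{The field of cycle products} We first determine how much of the frequency variable the curve retains.

\begin{lemma}\label{lem:field}
If at least three vertices have a child, then $F=\C(z)$ or $F=\C(\tau)$. If there is a large component, then $F=\C(z)$.
\end{lemma}

\begin{proof}
No $c_{uv}$ has a pole at $0$ or $\infty$. Indeed, if both vertices have a child, the denominator has degree $2p$ in $\tau$ and the numerator has degree at most $2p$. If exactly one is a sink, these degrees are $p$ and at most $p-1$. If both are sinks, then $c_{uv}\equiv0$. By Lemma \ref{lem:zeros}, the set $Z_v$ of zeros of $K_{vv}$ in $\C^\times$ is therefore $\{\zeta\in\PP:\Pol(\zeta)=\st(v)\}$. Its elements are transcendental over $\Q$, and it is non-empty if $v$ has a child.

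By L\"uroth's theorem, $F=\C(\varphi)$ for a rational function $\varphi$ of some degree $n\ge1$. Since $\Pol(\zeta)$ depends only on $\varphi(\zeta)$, each $Z_v$ is a union of fibres of $\varphi$. Let $\Pi\subset\C[z]$ be the two-dimensional space spanned by the numerator and the denominator of $\varphi$. Choose three vertices $u,v,w$ with children, and one fibre in each of $Z_u,Z_v,Z_w$. These fibres are the zero sets of distinct monic polynomials $f_u,f_v,f_w\in\Pi$ of degree $n$.

Let $k$ and $k_w$ be the algebraic closures of $\Q(\theta_u,\theta_v)$ and $\Q(\theta_w)$ in $\C$. The space $\Pi$ is spanned by $f_u,f_v\in k[z]$, so it is cut out by linear equations over $k$. Write $f_w=\sum_je_jg_j$ with $g_j\in\Qb[z]$ and with $e_j\in k_w$ linearly independent over $\Qb$. Algebraically independent extensions of an algebraically closed field are linearly disjoint \cite[Chapter VIII, \S4]{lang}. So the $e_j$ are linearly independent over $k$, and every $g_j$ lies in $\Pi$. The $g_j$ are not all proportional, because $f_w$ is monic with transcendental zeros. Hence they span $\Pi$, and we may take $\varphi\in\Qb(z)$.

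Let $\zeta\in Z_v$, and let $\xi$ lie in the same fibre. Then $\xi\in Z_v$, and $\xi$ belongs to the algebraic closure $k_0$ of $\Q(\zeta)$. The tuple $\theta_v$ has transcendence degree $|\theta_v|-1$ over $k_0$, so its relations over $k_0$ form a principal prime ideal. This ideal contains $K_{vv}(\zeta)$ and $K_{vv}(\xi)$, regarded as quadratic forms in $\theta_v$. The first form has rank at least three: $A_{vv}(1/\zeta)A_{vv}(\zeta)$ has rank two, and a link out of $v$ adds a non-zero form in other variables. So it is irreducible, and the two forms are proportional. Write $A_{vv}=a_0+a_1z+\cdots$. Comparing the coefficients of $a_0^2$ and $a_0a_1$ gives $\xi+1/\xi=\zeta+1/\zeta$, that is, $\xi=\zeta^{\pm1}$.

The value $\varphi(\zeta)$ is transcendental, so it is not a critical value of $\varphi$, and its fibre has $n$ points. Thus $n\le2$. If $n=1$, then $F=\C(z)$. If $n=2$, then $\varphi(\zeta)=\varphi(1/\zeta)$. As $\zeta$ is transcendental, this holds identically, and $F=\C(\tau)$.

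Suppose finally that $F=\C(\tau)$ and that there is a large component. Then $S(z)$ and $S(1/z)$ have the same cycle products, so $K(z)$ and $K(1/z)$ are diagonally congruent on $\T$. They have the same diagonal, so every product of entries of $K$ along a closed walk is invariant under $z\mapsto1/z$. Now $G$ contains a simple directed cycle of length $\ell\ge3$, or three distinct vertices with $x\to u\rightleftarrows v$. To see this, note that in a component without such a cycle every link is reciprocated. Specialise $A$ to have diagonal entries $1$, the entry $z$ on the links of this subgraph, and zeros elsewhere. In the first case, the product of entries of $K$ around the cycle is $z^{\pm\ell}$. In the second, $K_{ux}K_{xv}K_{vu}=z^2+1$. Neither is invariant, a contradiction.
\end{proof}

\subsection{Two lemmas on large components} The first lemma will remove all-pass filters inside a component.

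\begin{lemma}\label{lem:cut}
Let $C$ be large, and partition $C\cup\pa(C)$ into sets $I$ and $J$ that both meet $C$. Then the block $K^C_{I,J}$ does not vanish at any $\zeta\in\C^\times$.
\end{lemma}

\begin{proof}
We work in the factorial ring $\Q[\theta][z^{\pm1}]$. For $a\in I$ and $b\in J$, the entry $K^C_{ab}=\sum_{w\in C}A_{wa}^*A_{wb}$ is a bilinear form in $(\theta_a,\theta_b)$ whose non-zero coefficients are powers of $z$. Its rank over $\Q(z)$ is the number of rows $w\in C$ whose support contains $a$ and $b$. If the rank is at least two, the entry is irreducible. If the rank is one, its irreducible factors are $A_{wa}^*$ and $A_{wb}$ for a single row $w$.

Call a row \emph{crossing} if its support meets both $I$ and $J$. By strong connectivity, $C$ has a link from $J$ to $I$ and a link from $I$ to $J$. Their heads give crossing rows $u\in I\cap C$ and $v\in J\cap C$. In particular, the block is not identically zero.

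Suppose that it vanishes at $\zeta$. The relations of $(\theta,\zeta)$ then form a principal prime ideal, whose generator $f$ divides all entries of the block. If $f$ is a factor of an entry of rank one, then all non-zero entries have rank one and come from the same row. This is impossible, as there are two crossing rows. So $f$ is associated with an irreducible entry $K^C_{ab}$. No other entry involves both $\theta_a$ and $\theta_b$, so all other entries are identically zero. Every crossing row therefore has support $\{a,b\}$. This forces $u=a$ and $v=b$, and these two vertices have no further parents. Hence $C=\{a,b\}$ and $\pa(C)=\emptyset$, so $C$ is not large.
\end{proof}

The second lemma will exclude warping and reversal of time. We use the uniqueness of stable factors: if $M$ and $N$ are stable real polynomial matrices with $M^*M=N^*N$, then $N=UM$ for a constant orthogonal matrix $U$. Indeed, $NM^{-1}=(N^*)^{-1}M^*$ has no pole in $\PP$.

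The matrix $A_C$ is stable, since its determinant divides $\det A$. It defines an autoregression of order $p$, whose time reversal is again one \cite{whittle}. So there is a stable $B$ of degree at most $p$ with $(B^*B)(z)=(A_C^*A_C)(1/z)$. Put
\[
\Gamma^+(z)=A_C(z)^\top A_C(z),\qquad \Gamma^-(z)=B(z)^\top B(z).
\]
The matrix $\Gamma^-$ does not depend on the choice of $B$. It equals $\Psi(z)^\top\Sigma^{-1}\Psi(z)$, where $\Psi$ and $\Sigma$ are the lag polynomial and the innovation covariance of the backward autoregression. By the Yule--Walker equations, its coefficients are rational functions over $\Q$ of those of $A_C$, defined at all stable parameter values.

\begin{lemma}\label{lem:gram}
For a link $u\to v$ inside a component $C$, we have $\Gamma^+_{uv}\not\equiv0$ and $\Gamma^-_{uv}(0)\ne0$. If $|C|\ge3$ and $\alpha\in\C$, then $\Gamma^+(\alpha)$ is diagonal only for $\alpha=0$, and $\Gamma^-(\alpha)$ is never diagonal.
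\end{lemma}

\begin{proof}
Let $|C|\ge3$. Then $C$ contains a path $x\to u\to v$ on distinct vertices. We show that two resultants are non-zero: that of $\Gamma^+_{xu}/z$ and $\Gamma^+_{uv}/z$ in formal degree $2p-1$, and that of $\Gamma^-_{xu}$ and $\Gamma^-_{uv}$ in formal degree $2p$. By genericity, one stable parameter value suffices for each. Put $y=z^p$ and $s=1/2$. Take $A_{uu}=1-sy$, set the other diagonal entries to $1$, and delete all links off the path.

With $A_{ux}=y$ and $A_{vu}=z$, we get $\Gamma^+_{xu}/z=z^{p-1}(1-sy)$ and $\Gamma^+_{uv}/z=1$. The first has full degree and there is no common zero, so the resultant is non-zero.

Now take $A_{ux}=A_{vu}=\varepsilon y$. Choose $B(0)$ upper triangular with positive diagonal, in an ordering that begins with $x,u,v$. Then $B$ is smooth in $\varepsilon$, and $B=\mathrm{diag}(A_{ww})+\varepsilon\dot B+O(\varepsilon^2)$. For each of the two links $a\to b$, the defining equation of $B$ gives
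\[
A_{aa}^*\dot B_{ab}+\dot B_{ba}^*A_{bb}=A_{bb}^*\,y,\qquad \dot B_{ba}(0)=0 .
\]
The solution is unique. Indeed, after division by $A_{aa}^*A_{bb}$, the Fourier series of the first term has only non-negative powers of $z$, and that of the second has only negative powers. Substitution verifies that
\[
\dot B_{xu}=y-s,\qquad \dot B_{ux}=0,\qquad \dot B_{uv}=s+y,\qquad \dot B_{vu}=s^2y .
\]
Therefore
\[
\Gamma^-_{xu}=\varepsilon(y-s)+O(\varepsilon^2),\qquad \Gamma^-_{uv}=\varepsilon(s+y-sy^2)+O(\varepsilon^2).
\]
The polynomial $s+y-sy^2$ has full degree $2p$ in $z$, and it equals $2s-s^3\ne0$ at $y=s$. So the second resultant is non-zero for small $\varepsilon\neq0$.

The same two computations with the single link $u\to v$ prove the first assertion.
\end{proof}

\subsection{Proof of the theorem}
By Theorem \ref{thm:ancestors}, the graphs $G$ and $G'$ have the same components with the same parents, and hence the same sinks. This determines all links into a component that is not large. So (a) holds if no component is large. It remains to treat graphs with a large component and, for (b), acyclic graphs. In both cases we may assume that at least three vertices have a child.

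\emph{Step 1: the frequency map.} By Lemma \ref{lem:field}, the elements of $F$ that are invariant under $z\mapsto1/z$ form the field $\C(\tau)$, and likewise for $F'$. So $\iota$ restricts to an automorphism of $\C(\tau)$, which is the substitution of a M\"obius map $\nu$. Write $\tau$ as a quotient of polynomials in the $\beta'_\gamma$. This shows that $\tau(z')=\nu(\tau(z))$ for matched $z,z'$, with finitely many exceptions $z$. By Proposition \ref{prop:curve}(a) and continuity, $\nu$ maps $[-2,2]$ into itself, and so does its inverse.

Let $v$ have a child. The zeros of $K_{vv}$ are the points with $\Pol=\st(v)$, and their multiplicities are pole orders of the $c_{uv}=c'_{uv}\circ\nu$. So $\nu$ maps the $p$ zeros of $K_{vv}$, as a polynomial in $\tau$, onto the $p'$ zeros of $K'_{vv}$, with multiplicities. Hence $p=p'$.

\emph{Step 2: acyclic graphs.} Let $G$ be acyclic. For a link $x\to w$, the function $A_{wx}^*A_{wx}/K_{xx}$ is the image of its primed version under $\iota$, by \eqref{eq:parent}. It vanishes at $\tau=\infty$, because its numerator has degree $p-1$. Take two links with different tails. By Lemma \ref{lem:zeros}(a), the two functions have no other common zero, in either model. So $\nu(\infty)=\infty$. An affine bijection of $[-2,2]$ has the form $\nu(\tau)=\epsilon\tau$. Hence matched frequencies satisfy $z'=\epsilon z^{\pm1}$, with finitely many exceptions. Since the shares are even and continuous, Theorem \ref{thm:ancestors} gives (b).

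\emph{Step 3: removing the filters.} From now on suppose that there is a large component. Then $F=F'=\C(z)$, and $\iota$ is the substitution of a M\"obius map $\mu$. It satisfies $\mu(1/z)=1/\mu(z)$, and it preserves $\T$ because $\mu+1/\mu=\nu(\tau)$. So $\mu$ is real, and $\mu=\pm b_\alpha$ or $\mu=\pm1/b_\alpha$ with $-1<\alpha<1$. Replacing $\X'(t)$ by $(-1)^t\X'(t)$ if necessary, which accounts for $\epsilon$, we are in one of two cases:
\[
(+)\quad \mu=b_\alpha,\ \ q=(1-\alpha z)^p;\qquad\qquad(-)\quad \mu=1/b_\alpha,\ \ q=(z-\alpha)^p .
\]
The matrix $\tilde A=q\cdot(A'\circ\mu)$ is polynomial of degree at most $p$. Define $\tilde K$ and $\tilde K^C$ from it. Since $z$ and $\mu(z)$ are matched, \eqref{eq:KC} gives an invertible $D(z)=\mathrm{diag}(d_v(z))$ on $\T$ with
\begin{equation}\label{eq:gauge}
\tilde K=D^*KD,\qquad \tilde K^C=D^*K^CD\quad\text{for every component }C.
\end{equation}
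Let $v$ have a child. By Step 1, the polynomials $z^p\tilde K_{vv}$ and $z^pK_{vv}$ have the same $2p$ zeros, so they are proportional. We rescale the columns of $A'$ by constants to make them equal. Then $|d_v|=1$ for all such $v$. Below we use only that $A'$ is stable of degree at most $p$ and that $A'(0)$ is diagonal, so rescaling is harmless.

Fix a large component $C$ and put $N=C\cup\pa(C)$. For $u,v\in N$, equation \eqref{eq:gauge} reads $\tilde K^C_{uv}=K^C_{uv}\,d_v/d_u$. The non-zero entries of $K^C$ connect $N$. Dividing $D$ by $d_{v_0}$ for one $v_0\in C$ does not affect \eqref{eq:gauge}. After this division, the $d_v$ with $v\in N$ agree with real rational functions outside a finite set.

Let $\zeta\in\C$, and let $n_v$ be the order of $d_v$ at $\zeta$. Since $z^p\tilde K^C$ is polynomial,
\[
n_u>n_v\quad\Longrightarrow\quad (z^pK^C_{uv})(\zeta)=0 .
\]
We claim that $n_v$ is constant on $C$. Let first $\zeta=0$. For a link $u\to v$ in $C$, the value of $z^pK^C_{uv}$ at zero is $A_{vv}(0)$ times the coefficient of $z^p$ in $A_{vu}$. This is non-zero, so $n_u\le n_v$, and strong connectivity gives the claim. Now let $\zeta\neq0$. If the claim failed, the set $I=\{u\in N:n_u\ge\max_{v\in C}n_v\}$ and its complement in $N$ would contradict Lemma \ref{lem:cut}.

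So the $d_v$ with $v\in C$ have no zeros or poles in $\C$, and they equal $\pm1$. Changing signs of columns of $A'$, we make them equal to $1$. Then
\begin{equation}\label{eq:block}
\tilde A_C^*\tilde A_{C,V}=A_C^*A_{C,V}D,\qquad\text{in particular}\qquad \tilde A_C^*\tilde A_C=A_C^*A_C .
\end{equation}

\emph{Step 4: excluding warping and time reversal.} The matrix $M=(1-\alpha z)^p(A'_C\circ b_\alpha)$ is stable, and $M(\alpha)$ is diagonal. In case $(+)$ we have $M=\tilde A_C$. So $M=UA_C$ with $U$ constant and orthogonal, and $\Gamma^+(\alpha)$ is diagonal. In case $(-)$ we have $M(z)=z^p\tilde A_C(1/z)$. So $M$ is a choice of $B$, and $\Gamma^-(\alpha)$ is diagonal. If $|C|\ge3$, Lemma \ref{lem:gram} shows that we are in case $(+)$ with $\alpha=0$.

Let $|C|=2$ and $x\in\pa(C)$. By Lemma \ref{lem:gram}, $\alpha$ is a zero of a non-zero polynomial $\Gamma^\pm_{uv}$, so it is algebraic over the coefficients of $A_C$. Suppose that $\alpha\ne0$. The column $\tilde A_{C,x}$ vanishes at $\mu^{-1}(0)=\alpha^{\pm1}$, because $A'(0)$ is diagonal. So $K^C_{xx}=\tilde K^C_{xx}$ vanishes there, which contradicts Lemma \ref{lem:zeros}(a). Hence $\alpha=0$. Case $(-)$ is then impossible, since $\Gamma^-_{uv}(0)\ne0$.

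\emph{Step 5: conclusion.} We have shown that $\mu(z)=z$, so $\tilde A=A'$. For every large component, $A'_C=UA_C$, and evaluation at zero shows that $U$ is diagonal. Equation \eqref{eq:block} now gives $A'_{C,V}=UA_{C,V}D$. The rows in $C$ therefore have the same supports in both models. This proves (a).

Under the assumptions of (b), every component is large or a singleton. For a singleton, \eqref{eq:gauge} is an identity between matrices of rank one, so that row of $A'$ is a unimodular multiple of the corresponding row of $AD$. For a large component we have just proved the same, since undoing the division by $d_{v_0}$ only adds a unimodular factor. Hence $A'=EAD$ on $\T$ outside a finite set, with $E$ diagonal and unitary. The causal shares are rational functions that agree at these points, so they agree identically. \qed

\end{document}
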